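\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\title[Convergence and Collapse of Penalized Langevin Sampling]{Convergence and Collapse of Penalized Langevin Sampling on Bi-Lipschitz Discs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
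We study the Euler--Maruyama scheme with step size $h\le 1/n$ for a Langevin diffusion with penalty $\frac n2\dist^2(\cdot,D)$, where $D$ is a non-convex planar domain and the potential has a Lipschitz gradient. We prove that, as $n\to\infty$, the invariant measures converge to the constrained Gibbs measure on every bi-Lipschitz disc if and only if $nh\to0$. For each $\theta_0\in(0,1]$ we construct a bi-Lipschitz disc, smooth except at one point, on which they converge to a point mass whenever $\theta_0\le nh\le1$. In the same range of step sizes, no rate of convergence holds for all $C^1$ domains. In both examples the continuous-time penalized measures converge at a polynomial rate.
\end{abstract}

\maketitle

\section{Introduction}
Let $g:\bbR^2\to\bbR$ be a potential with $L$-Lipschitz gradient, let $\sigma>0$, and let $W_t$ be a planar Brownian motion. The overdamped Langevin equation
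\[
dX_t=-\nabla g(X_t)\,dt+\sigma\,dW_t
\]
preserves the density $e^{-2g/\sigma^2}$. In constrained sampling, the target is its restriction $\pi\propto e^{-2g/\sigma^2}\one_D$ to a compact domain $D$. The penalty method replaces $g$ by
\[
f_n=g+\tfrac n2\dist^2(\cdot,D),
\]
whose Gibbs measure we denote by $\pi^n$. Discretizing with step size $h$ gives the \textbf{Penalized Constrained Unadjusted Langevin Algorithm (PCULA)} of Mane and Boukardagha \cite{MB}:
\begin{equation}\label{pcula}
X_{k+1}=X_k-h\nabla f_n(X_k)+\sigma\sqrt h\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I_2).
\end{equation}
We write $\pi^{(n,h)}$ for its invariant measure.

For convex $D$ and $m$-strongly convex $g$, the authors of \cite{MB} bound $W_2(\pi^n,\pi)$ by a power of $1/n$ and run \eqref{pcula} with $h\le1/(m+L+n)$. They ask whether penalization extends to non-convex domains, and how the discretization parameters should be chosen. Other analyses of penalty schemes also assume a convex domain, both for finite time \cite{Pet,Slo} and for sampling \cite{BDMP,GHZ,ADW}. Reflection and projection schemes have been analyzed on smooth non-convex domains \cite{LST,Sato,PSG}. On non-smooth domains, the closest work we know is that of Burdzy and Chen \cite{BC}. They prove convergence of reversible lattice walks on a class of domains that includes the von Koch snowflake, and give a counterexample in which the lattice overweights thin branches.

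In this paper, we determine which step sizes $h\le1/n$ make PCULA consistent on all bi-Lipschitz discs: they are exactly those with $nh\to0$ (Theorem \ref{main}). When this condition fails, the algorithm can lose the target completely. For every $\theta_0\in(0,1]$ there is a bi-Lipschitz disc, smooth away from the boundary point $0$, on which
\[
\pi^{(n,h)}\longrightarrow\delta_0\qquad\text{as } n\to\infty,\quad \theta_0\le nh\le1,
\]
for every $g$ and $\sigma$ as above (Theorem \ref{collapse}). This covers the step size $1/(m+L+n)$. In the same range of step sizes, the error on a $C^1$ domain can exceed any prescribed rate along a subsequence (Theorem \ref{slow}). On general rectifiable Jordan domains, even $nh\to0$ is not enough (Corollary \ref{rect}).

Discretization is known to break reversibility \cite{KPR}, and irreversible motion in an asymmetric periodic environment can carry a current, as in the ratchets of statistical physics \cite{Rei}. We show that two unequal notches, repeated along the boundary at scale $\sqrt h$, create such a current for PCULA. We then direct it into a narrow wedge, following the trapping of obliquely reflected Brownian motion found by Varadhan and Williams \cite{VW}. The positive result borrows an idea from \cite{BCMR}, where the angle of reflection is read from the argument of the stationary density plus $i$ times its harmonic conjugate.

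\section{Stationary Estimates for PCULA without Convexity}
We first fix the class of domains.

\begin{defn}[Bi-Lipschitz disc]
A \textit{bi-Lipschitz disc} is a set $D=\Psi(\overline B(0,1))$, where $\Psi$ is a bi-Lipschitz homeomorphism of $\bbR^2$.
\end{defn}

Planar convex bodies and simple polygons are examples. The boundary of a bi-Lipschitz disc need not be locally a Lipschitz graph.

For a nonempty compact set $D$, write $\dd=\dist(\cdot,D)$ and $\psi=\frac12\dd^2$, and let $\Pi(z)$ be a Borel choice of nearest point in $D$. For almost every $z$ the nearest point is unique and $\nabla\psi(z)=z-\Pi(z)$. We use this formula to define $\nabla f_n$ everywhere. Our standing assumptions are:
\begin{enumerate}
\item[(A1)] $g\in C^1(\bbR^2)$ and $\nabla g$ is $L$-Lipschitz;
\item[(A2)] $n$ is large and $\theta:=nh\le1$.
\end{enumerate}
Replacing $(g,n,h)$ by $(g/\sigma^2,n/\sigma^2,\sigma^2h)$ preserves $\theta$ and reduces the problem to $\sigma=1$. All proofs therefore take $\sigma=1$ and allow real $n$. We put
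\[
T(z)=z+\theta(\Pi(z)-z),\qquad S=T-h\nabla g,\qquad \cL=\tfrac12\Delta-\nabla g\cdot\nabla .
\]
The transition operator of \eqref{pcula} is $PV(z)=\bbE V(Sz+\sqrt h\xi)$. In the three lemmas below, constants depend on $D$ only through the radius of a ball about $0$ containing it.

\begin{lem}\label{moments}
The chain has a unique invariant probability measure $\mu=\pi^{(n,h)}$. It is absolutely continuous, and
\[
\mu(\dd^2)\le C/n,\qquad \|\dd\|_{L^p(\mu)}\le C_p\sqrt h/\theta\quad(1\le p<\infty).
\]
\end{lem}
\begin{proof}
We have $|Tz-\Pi(z)|=(1-\theta)\dd(z)$ and $|\nabla g|\le C+L\dd$. For $n\ge2L$ this gives
\begin{equation}\label{contract}
\dd(Sz)\le(1-\theta/2)\dd(z)+Ch .
\end{equation}
Measuring the distance to $\Pi(Sz)$ shows that
\[
P\dd^2(z)\le\dd^2(Sz)+2h\le(1-\theta/2)\dd^2(z)+Ch.
\]
The transition density is bounded below on compact sets, so Harris' theorem \cite{MT} gives a unique invariant law, convergence to it, and the first bound. By \eqref{contract},
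$\|\dd(X_{k+1})\|_p\le(1-\theta/2)\|\dd(X_k)\|_p+C_p\sqrt h$, which gives the second.
\end{proof}

In particular, weak convergence of these measures as $n\to\infty$ implies convergence in $W_2$. The next lemma separates the effect of the penalty from that of the free dynamics.

\begin{lem}\label{generator}
Let $V\in C^3(\bbR^2)$ be bounded, with derivatives of orders one to three bounded by $\Lambda$. Then
\[
\big|\mu(\cL V)+h^{-1}\mu(V\circ T-V)\big|\le C\Lambda n^{-1/2}.
\]
\end{lem}
\begin{proof}
Taylor's formula gives $PV=V\circ S+\frac h2(\Delta V)\circ S+O(\Lambda h^{3/2})$. Since $|Tz-z|\le\dd(z)$ and $|S-T|\le Ch(1+\dd)$,
\[
PV-V=V\circ T-V+h\cL V+O\big(\Lambda h(\sqrt h+\dd+\dd^2)\big).
\]
Integrate against $\mu$ and apply Lemma \ref{moments}.
\end{proof}

\begin{lem}\label{doubling}
Let $K\ge1$ and $h\le r^2/(8K)$, and suppose $|\nabla f_n|\le K/r$ on $B(z,4r)$. Then $\mu(B(z,2r))\le C_K\,\mu(B(z,r))$, where $C_K$ depends only on $K$.
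\end{lem}
\begin{proof}
Choose a multiple $t$ of $h$ in $[r^2/(8K),r^2/(4K)]$, and realize the noise as increments of $W$. Start the chain at $w\in B(z,2r)$. By scaling and the Cameron--Martin formula, the event
\[
\sup_{s\le t}|W_s-(z-w)s/t|<r/2
\]
has probability at least $c_K>0$. On this event, induction shows that up to time $t$ the chain stays in $B(z,4r)$ and accumulates a drift of at most $r/4$. It therefore ends in $B(z,r)$, and stationarity gives the claim.
\end{proof}

\begin{rem}\label{continuous}
On a bi-Lipschitz disc, the set $\{0<\dd\le t\}$ has area at most $C(t+t^2)$. Hence $\int_{D^c}(1+|z|^2)\,d\pi^n\le Cn^{-1/2}$. Since $\pi^n(\,\cdot\mid D)=\pi$, moving only the mass outside $D$ gives $W_2(\pi^n,\pi)\le Cn^{-1/4}$. Any failure of PCULA on these domains is thus caused by the discretization.
\end{rem}

\section{Boundary Currents via Periodic Notches}
In this section we fix $\theta_0\in(0,1]$ and assume $\theta_0\le\theta\le1$. We show that a suitably notched boundary pushes the chain sideways.

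\begin{defn}[Profile]
Let $(c_1,a_1)=(\frac\pi2,\frac12)$ and $(c_2,a_2)=(0,1)$. A \textit{profile} is a smooth $2\pi$-periodic function $\phi:\bbR\to[-1,0]$ with $|\phi'|\le\frac12$ that is negative exactly on the two disjoint intervals $(c_i-a_i,c_i+a_i)$ modulo $2\pi$.
\end{defn}

Let $p(u)$ be the displacement from $u$ to the nearest zero of $\phi$. Thus $p(c_i+s)=a_i\sgn s-s$ for $0<|s|<a_i$, and $p=0$ outside the notches. The direction of the current is determined by
\[
\bar q(\theta)=\frac1{2\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\cos\big(u+\theta p(u)-u'\big)\,p(u')\,du'\,du .
\]

\begin{lem}\label{sign}
The function $\bar q$ is continuous and strictly negative on $(0,1]$.
\end{lem}
\begin{proof}
Continuity is clear. Define
\begin{gather*}
\mathsf s(a)=\int_0^a(a-s)\sin s\,ds=a-\sin a,\\
\mathsf k(a)=\int_0^a\big[\cos s-\cos(s+\theta(a-s))\big]\,ds=\frac{\theta\mathsf s(a)-\mathsf s(\theta a)}{1-\theta},
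\end{gather*}
where the quotient is read as a limit at $\theta=1$. Integrating over each notch gives
\[
\int_0^{2\pi}e^{iu}p\,du=2i\sum_{l}e^{ic_l}\mathsf s(a_l),\qquad
\int_0^{2\pi}e^{-i(u+\theta p)}\,du=-2\sum_le^{-ic_l}\mathsf k(a_l).
\]
Multiplying, taking real parts, and using $c_1-c_2=\pi/2$, we obtain
\[
\bar q(\theta)=\frac2{\pi^2}\big(\mathsf s(a_1)\mathsf k(a_2)-\mathsf s(a_2)\mathsf k(a_1)\big).
\]
It suffices to show that $\mathsf k/\mathsf s$ is strictly decreasing on $(0,1]$. Write $\mathsf s(a)=a^3\mathsf e(a)$, where $\mathsf e(a)=\frac12\int_0^1(1-t)^2\cos(at)\,dt$. Then
\[
\frac{\mathsf k(a)}{\mathsf s(a)}=\theta+\theta^2-\frac{\theta^3a}{\mathsf e(a)}\int_0^1\big|\mathsf e'\big((\theta+(1-\theta)t)a\big)\big|\,dt .
\]
On $[0,1]$ the function $\mathsf e$ is positive, strictly decreasing and concave, so the subtracted term is strictly increasing.
\end{proof}

We next pass to a model in which the noise has unit variance. For $0<\ell\le1$, let
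\[
\Omega_\ell=\{(x,y):y\le\ell\phi(x/\ell)\}.
\]
Put $b(z)=(b_1,b_2)=\theta(\Pi_{\Omega_\ell}(z)-z)$ and $QF(z)=\bbE F(z+b(z)+\xi)$. We use two functions of the height $y$:
\[
\omega(y)=(1+y_+)e^{\min(y,0)},\qquad \zeta(y)=y_+-e^{-|y|}.
\]

\begin{lem}\label{cell}
We have $Q^2|b|+Q|\zeta|\le C\omega$ with an absolute constant $C$. Moreover, there are $\ell_0\in(0,1]$ and $J>0$, depending only on $\phi$ and $\theta_0$, with the following property. For each $\ell\in[\ell_0/2,\ell_0]$ and $\theta\in[\theta_0,1]$ there is $\lambda\in(0,1]$ such that
\begin{equation}\label{cellineq}
Q^2b_1+\lambda(Q\zeta-\zeta)\le-J\omega\qquad\text{on }\bbR^2.
\end{equation}
\end{lem}
\begin{proof}
A nearest point $(x',y')$ to $(x,y)\notin\Omega_\ell$ satisfies $-\ell\le y'\le\min(y,0)$. By periodicity, it also satisfies $|x'-x|\le\pi\ell$. Hence
\begin{equation}\label{bbounds}
|b_1|\le\pi\theta\ell,\qquad -\ell\le b_2+\theta y_+\le0,\qquad b=0\ \text{ for }y\le-\ell .
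\end{equation}
In particular $|b|+|\zeta|\le C\omega$. Since $\omega$ is increasing and $\omega(y+t)\le e^{|t|}\omega(y)$, we have $Q\omega\le C\omega$. This proves the first claim.

Set $p_\ell(u,y)=b_1(\ell u,y)/(\theta\ell)$. Since $b_1$ is the $x$-derivative of a periodic, locally Lipschitz function, $p_\ell(\cdot,y)$ has mean zero over a period for almost every $y$. For $y>0$, the point $u'=u+p_\ell(u,y)$ minimizes
\[
(u'-u)^2+\phi(u')^2+2y|\phi(u')|/\ell .
\]
Thus $|u'-u|$ is at most the distance from $u$ to $\{\phi=0\}$, and $\phi(u')\to0$ as $\ell\to0$. It follows that $p_\ell\to p(u)\one_{\{y>0\}}$ boundedly and almost everywhere.

Let $\tau=e^{-1/(2\ell^2)}$, and let $\Phi$ be the standard normal distribution function. In the periodic variable $u$, the Gaussian kernel is $\frac1{2\pi}(1+2\tau\cos(u-u')+O(\tau^4))$. The constant term annihilates $p_\ell$. Therefore $q_\ell:=Qb_1/(\theta\ell\tau)$ satisfies $|q_\ell|\le C\Phi(y+1)$, and its value at $(\ell u,y)$ is
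\[
\frac1\pi\int_\bbR\int_0^{2\pi}\Phi'(y+b_2-y')\cos\big(u+\theta p_\ell(u,y)-u'\big)\,p_\ell(u',y')\,du'dy'+O(\tau^3).
\]
Its mean over $u$ vanishes for $y\le-\ell$. For $y>0$, this mean tends to $\bar q(\theta)\Phi((1-\theta)y)$ by dominated convergence, uniformly in $\theta$.

Apply $Q$ once more. This time the constant term of the kernel gives the limit:
\[
Qq_\ell\longrightarrow\bar q(\theta)w_\theta(y),\qquad
w_\theta(y)=\int_0^\infty\Phi'(y-\theta y_+-y')\,\Phi((1-\theta)y')\,dy',
\]
uniformly in $x$, $\theta$ and bounded $y$. Both sides are $O(\Phi((y+1)/\sqrt2))$, which is $o(\omega(y))$ as $|y|\to\infty$. Consequently
\begin{equation}\label{celllimit}
\sup_{\theta,x,y}\ \frac1{\omega(y)}\left|\frac{Q^2b_1}{\theta\ell\tau}-\bar q(\theta)w_\theta(y)\right|\longrightarrow0\qquad(\ell\to0).
\end{equation}

By \eqref{bbounds}, $Q\zeta-\zeta\le2-\theta y$ for $y\ge0$, and $Q\zeta-\zeta=(1-\sqrt e+o(1))e^y$ as $y\to-\infty$. So there are $c,C,R>0$, depending only on $\theta_0$, such that
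\[
Q\zeta-\zeta\le-c\,\omega+C\one_{\{|y|\le R\}}.
\]
Lemma \ref{sign} and the bound $w_\theta(y)\ge\frac12\Phi(\min(y,0))$ now give $\lambda_0\in(0,1]$ with
$\bar q\,w_\theta+\lambda_0(Q\zeta-\zeta)\le-c\lambda_0\omega$. Choose $\ell_0$ so that the supremum in \eqref{celllimit} is at most $c\lambda_0/2$ for $\ell\le\ell_0$. Then \eqref{cellineq} holds with $\lambda=\lambda_0\theta\ell\tau$, since $\theta\ell\tau$ is bounded below for $\ell\ge\ell_0/2$.
\end{proof}

We now transfer this inequality to the invariant measure of PCULA.

\begin{defn}[Ratchet]
A segment $\Sigma=I\times\{0\}$, in some orthonormal coordinates $(x,y)$, is a \textit{ratchet} at step size $h$ if, within distance $h^{1/4}$ of $\Sigma$, the set $D$ coincides with $\sqrt h\,\Omega_\ell$ for some $\ell\in[\ell_0/2,\ell_0]$. Its \textit{collar} is $I\times[-h^{1/3},h^{1/3}]$.
\end{defn}

\begin{thm}\label{ratchet}
There is $\kappa>0$, depending only on $\phi$ and $\theta_0$, with the following property. Consider at most two ratchets with disjoint collars, and let $V$ and $\Lambda$ be as in Lemma \ref{generator}. Assume that
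\begin{enumerate}
\item[(i)] $|\partial_yV|\le\kappa\,\partial_xV$ and $\|\nabla^2V\|^2\le\Lambda\,\partial_xV$ on each ratchet, in its coordinates;
\item[(ii)] $\nabla V=0$ within distance $h^{1/4}$ of their endpoints;
\item[(iii)] $V\circ T\le V$ at all points outside the collars with $\dd\le h^{2/5}$.
\end{enumerate}
Then $\mu(\cL V)\ge-C\Lambda h^{1/5}$ for $h\le h_0$. The constants $C$ and $h_0>0$ depend only on $\phi$, $\theta_0$, $g$ and the radius of a ball about $0$ containing $D$.
\end{thm}
\begin{proof}
Put $r=h^{2/5}$, and call a term negligible if it is $O(\Lambda h^2)$. By Lemma \ref{moments} with large $p$,
\begin{equation}\label{tail}
\mu\big((1+\dd)\one_{\{\dd>r\}}\big)\le Ch^2.
\end{equation}
Fix a ratchet with collar $N$. Let $\alpha(x)=\partial_xV(x,0)$, which lies in $[0,\Lambda]$ for $x\in I$, and set
\[
G=(V\circ T-V)\one_N,\qquad Z=\lambda\sqrt h\,\alpha(x)\,\zeta(y/\sqrt h)\one_N .
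\]
By (iii), \eqref{tail} and Lemma \ref{generator}, it suffices to prove $\mu(G)\le C\Lambda r^3$. Both $G$ and $Z$ are bounded by $C\Lambda$, and stationarity gives $\mu(G)=\mu(P^2G+PZ-Z)$. So it is enough to show that
\begin{equation}\label{pointwise}
(P^2G+PZ-Z)(z)\le C\Lambda r^3\qquad\text{for almost every $z$ with }\dd(z)\le r .
\end{equation}

Start the chain at $z=(x,y)$. At negligible cost we may restrict to the event
\[
|X_1-Tz|\le r/4,\qquad |X_2-TX_1|\le r/4,
\]
on which $X_1,X_2,TX_2\in B(z,5r)$. There is nothing to prove if this ball misses $N$. Otherwise $y\le\dd(z)\le r$. If $y<-r$, then $X_1$ and $X_2$ lie in $D$ below height $-r/2$, where $G=0$ and $Z$ is negligible. If $|y|\le r$ and $x$ is within $5r$ of an endpoint of $I$, all terms vanish on the event by (ii).

In the remaining case, $|y|\le r$ and $B(z,5r)\subset N$. Write $\alpha=\alpha(x)$ and $E=r\sqrt{\Lambda\alpha}+\Lambda r^2$. By (i) and Taylor's formula, $\nabla V=\nabla V(x,0)+O(E)$ within distance $6r$ of $(x,0)$. On our event, removing the drift $h\nabla g$ multiplies the joint density of $(X_1,X_2)$ by $1+O(r)$, and $r\alpha\le E$. Without this drift, the chain agrees on the event with the model chain scaled by $\sqrt h$. The complement of the event is negligible for the model chain too. Hence, up to negligible terms, the left side of \eqref{pointwise} equals
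\[
\sqrt h\Big[\alpha\big(Q^2b_1+\lambda(Q\zeta-\zeta)\big)+\partial_yV(x,0)\,Q^2b_2+O\big(E\,(Q^2|b|+Q|\zeta|)\big)\Big],
\]
with the model functions evaluated at $z/\sqrt h$. By Lemma \ref{cell}, this is at most
\[
\sqrt h\,\omega(y/\sqrt h)\,\big(-J\alpha+C_0\kappa\alpha+CE\big),
\]
where $C_0$ is absolute. Take $\kappa=J/(2C_0)$. Then \eqref{pointwise} follows from $CE\le J\alpha/2+C'\Lambda r^2$ and $\sqrt h\,\omega(y/\sqrt h)\le2r$.
\end{proof}

\section{Collapse of the Invariant Measure}
We now place ratchets on both sides of a narrow spike, so that the current runs toward its tip. One spike for each dyadic scale then serves all small step sizes. Throughout, $D_0$ is a smooth convex body with
\[
[-2,2]\times[-1,0]\subset D_0\subset\{y\le0\}.
\]

\begin{thm}\label{collapse}
For every $\theta_0\in(0,1]$ there is a bi-Lipschitz disc $D$, with $0\in\partial D$ and $\partial D\setminus\{0\}$ smooth, such that for every $\sigma>0$ and every $g$ satisfying \textup{(A1)},
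\[
\lim_{n\to\infty}\ \sup_{\theta_0\le nh\le1}W_2\big(\pi^{(n,h)},\delta_0\big)=0 .
\]
\end{thm}
\begin{proof}
\textit{Step 1: the domain.} Fix a profile $\phi$ and put
\[
\gamma=\min(\kappa/6,1/100),\qquad H_j=j^{-2},\qquad \alpha_j=2^{-\sqrt j}.
\]
For $j\ge j_0$, with $j_0$ large, attach to $D_0$ the triangle
\[
\{0\le s\le H_j,\ |t|\le\gamma s\},\qquad s=H_j-y,\quad t=x-1/j .
\]
Round its tip from the inside within $s\le\alpha_j/8$, and round the two base corners within distance $\gamma H_j$. Do this so that the upper boundary remains the graph of a $\gamma^{-1}$-Lipschitz function $\mathsf h\ge0$. The resulting domain is the image of $D_0$ under the bi-Lipschitz map
\[
(x,y)\mapsto\big(x,\ y+\mathsf h(x)\min(1,(1+y)_+)\big).
\]

On each side of spike $j$, take coordinates $(x',y')$ with $x'$ increasing away from the tip and $y'$ pointing outward. Replace the side by the graph $y'=2^{-j}\phi(2^jx')$ on an interval whose endpoints satisfy $2^jx'\in\pi+2\pi\mathbb Z$. Choose this interval to cover $\alpha_j/3\le s\le0.7H_j$ and to lie in $\alpha_j/4\le s\le0.8H_j$. This defines $D$, whose boundary is smooth away from $0$.

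The notches displace the old boundary by a map $\iota$ that is $\frac12$-Lipschitz on each straight side. On a side of spike $j$ we have $|\iota|\le2^{-j}$, and the support of $\iota$ there is at distance at least $c\gamma\alpha_j$ from the part of the boundary outside that side. So $\iota$ is $\frac12$-Lipschitz on the whole old boundary if $j_0$ is large. Kirszbraun's theorem extends it to the plane with the same constant. Then $\mathrm{id}+\iota$ is a bi-Lipschitz homeomorphism, and $D$ is a bi-Lipschitz disc.

\textit{Step 2: the middle of one spike has little mass.} Given a small $h$, choose $j$ with $2^{-j}/\sqrt h\in[\ell_0/2,\ell_0]$. Write $a=\alpha_j$ and $H=H_j$. As $h\to0$, every fixed positive power of $h$ is smaller than every fixed power of $a$. In particular, the parts $a/2\le s\le0.6H$ of the two original sides are ratchets with disjoint collars.

Let $v=s^4-7s^2t^2$. In the region $|t|\le2\gamma s$, $s\le H$, we have
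\[
0.99s^4\le v\le s^4,\qquad |\nabla v|\le5s^3,\qquad \Delta v\le-2s^2 .
\]
Hence $\cL v\le-s^2/2$ there when $j$ is large. On the sides $t=\pm\gamma s$, direct computation gives
\begin{equation}\label{sides}
\partial_{x'}v\ge3s^3,\qquad |\partial_{y'}v|\le18\gamma s^3\le\kappa\,\partial_{x'}v .
\end{equation}

Choose a smooth $\eta:\bbR\to[0,1]$, supported in $[a^4,(H/2)^4]$ and equal to $1$ on $[2a^4,(H/3)^4]$. Take it non-increasing on $[2a^4,\infty)$, with $|\eta^{(k)}|\le C_ka^{-4k}$. Let $\chi$ be a standard smooth cutoff, equal to $1$ within distance $\gamma a/4$ of the triangle $\{|t|\le\gamma s,\ s\le0.6H\}$ and supported within distance $\gamma a/2$ of it. Define
\[
V=-\chi\int_v^\infty\eta^2 .
\]
On the support of $\chi$, the integral is constant for $s\le a$ and zero for $s\ge0.55H$. Near a point with $\dd\le h^{2/5}$, either $V\equiv0$ or $\chi\equiv1$. In the second case,
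\[
\nabla V=\eta(v)^2\nabla v,\qquad \cL V=\eta(v)^2\cL v+\eta(v)\eta'(v)|\nabla v|^2 .
\]
The last term can be positive only where $s\le2a$, and there it is at most $Ca^2$. Let $B$ be the ball with center $(s,t)=(H/4,0)$ and radius $\gamma H/40$. We obtain
\begin{equation}\label{lyap}
\cL V\le Ca^2-cH^2\one_B\qquad\text{on }\{\dd\le h^{2/5}\}.
\end{equation}

We apply Theorem \ref{ratchet} with $\Lambda=a^{-C}$. On the ratchets, $\|\nabla^2V\|\le a^{-C'}\eta(v)$ and $\partial_{x'}V\ge3a^3\eta(v)^2$. Together with \eqref{sides}, this gives (i). Near $D$, the gradient of $V$ is supported in the part $a\le s\le0.55H$ of the spike, which gives (ii). It also gives (iii), because $T$ fixes $D$, and a point outside $D$ within $2h^{2/5}$ of that part lies in a collar. Combining the theorem with \eqref{lyap} and \eqref{tail} yields $cH^2\mu(B)\le Ca^2+C\Lambda h^{1/5}$. Hence
\begin{equation}\label{small}
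\mu(B)\le Cj^4\,4^{-\sqrt j}.
\end{equation}

\textit{Step 3: the interior empties.} Starting from $B$, move down the axis of the spike through $O(1/\gamma)$ balls of equal radius. Continue downward through $O(\log j)$ balls of geometrically increasing radius, until the radius is of order one. From there, any compact $E\subset\operatorname{int}D$ is reached and covered using a number of balls that depends only on $E$. Each ball can be taken inside the double of its predecessor, with its fourfold dilate in $D$. Since $\nabla f_n=\nabla g$ is bounded on $D$, Lemma \ref{doubling} and \eqref{small} give
\begin{equation}\label{empty}
\mu(E)\le C_E\,j^{C}\,4^{-\sqrt j}\longrightarrow0,
\end{equation}
uniformly in $\theta\in[\theta_0,1]$. By Lemma \ref{moments}, the measures $\mu$ are tight and every weak limit $\mu_\infty$ is carried by $\partial D$.

\textit{Step 4: the smooth boundary carries no mass.} Near a point of $\partial D\setminus\{0\}$, let $\varrho$ be the signed distance, positive outside $D$, and let $\mathsf p$ be the nearest boundary point. Take $V=\chi_1(\mathsf p)\chi_2(\varrho)$, where $\chi_1\ge0$ is a smooth bump on a short arc and $\chi_2$ is smooth with small support and
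\[
\chi_2(0)=0,\qquad\chi_2'(0)=1,\qquad\chi_2''(0)=-M .
\]
Near this arc, $T$ preserves $\mathsf p$ and does not increase $\varrho$. So $V\circ T\le V$ wherever $\dd$ is small. Theorem \ref{ratchet}, applied with no ratchets, gives $\mu_\infty(\cL V)\ge0$. On $\partial D$, however, $\cL V=\chi_1(\cL\varrho-M/2)\le-\chi_1$ for large $M$. Thus $\mu_\infty(\chi_1)=0$, and $\mu_\infty=\delta_0$.
\end{proof}

The bi-Lipschitz constant of this domain depends on $\theta_0$. If we ask only for finite boundary length, all values of $\theta_0$ can be handled at once.

\begin{cor}\label{rect}
There is a closed Jordan domain $D$ with rectifiable boundary having the following property. For every $\sigma>0$ and every $g$ satisfying \textup{(A1)}, there are step sizes with $nh_n\to0$ such that $\pi^{(n,h_n)}(E)\to0$ for every compact $E\subset\operatorname{int}D$.
\end{cor}
\begin{proof}
For each $k\ge1$, attach to $D_0$ the spikes $j\ge j_k$ constructed for $\theta_0=1/k$, translated by $(2^{-k},0)$. Take $j_k$ so large that this group lies over $(2^{-k},\frac32 2^{-k})$ and has total boundary length at most $2^{-k}$. Steps 2 and 3 apply to each group separately. So \eqref{empty} holds with $nh=1/k$ for every fixed $k$. Exhaust the interior by compact sets, let $k(n)\to\infty$ slowly enough, and put $h_n=1/(nk(n))$.
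\end{proof}

Since a profile may be arbitrarily shallow, ratchets also fit on a $C^1$ boundary.

\begin{thm}\label{slow}
Fix $\sigma>0$, a potential satisfying \textup{(A1)}, step sizes with $0<\theta_0\le nh_n\le1$, and positive numbers $\beta_n\to0$. There is a bi-Lipschitz disc with $C^1$ boundary, smooth except at one point, on which
\[
\limsup_{n\to\infty}\ \beta_n^{-1}\,W_1\big(\pi^{(n,h_n)},\pi\big)=\infty .
\]
The same therefore holds for $W_2$.
\end{thm}
\begin{proof}
Let $I_j=(4^{-j},2\cdot4^{-j})$, and let $\kappa_j,\ell_j$ be the constants $\kappa,\ell_0$ for the profile $\phi/j$. Choose a nonzero smooth $\eta_j$ with compact support in the open first third of $I_j$. Choose $v_j\in C_c^\infty(I_j)$ with $v_j'=\eta_j^2$ on the first two thirds. With $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$, put
\[
V_j(x,y)=\big(v_j(x)-\kappa_j\,y\,\eta_j(x)^2\big)\chi(y).
\]
For a large index $n_j$, let $h=h_{n_j}$. Notch the top of $D_0$ according to $\sqrt h\,\Omega_{\ell_j}$, with profile $\phi/j$. Use whole periods, as above, that lie in the first third of $I_j$ and cover a fixed neighborhood of $\operatorname{supp}\eta_j$. Doing this for every $j$ defines $D$. The slope over $I_j$ is at most $1/(2j)$, so $D$ is a $C^1$ bi-Lipschitz disc, smooth away from $0$.

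A fixed segment slightly longer than the convex hull of $\operatorname{supp}\eta_j$ is a ratchet, and $V_j$ satisfies (i) and (ii). Near the rest of the boundary, either $V_j$ is locally constant, or the boundary is flat and $V_j$ does not depend on $y$. So (iii) holds, and $\mu(\cL V_j)\ge-C_jh^{1/5}$ at $n=n_j$. On the other hand, the divergence theorem on $D_0$ gives
\[
\int_D(\cL V_j)\,e^{-2g}=-\frac{\kappa_j}2\int\eta_j(x)^2e^{-2g(x,0)}\,dx+O_j(\sqrt h).
\]
Since $\cL V_j$ is Lipschitz, $W_1(\mu,\pi)\ge c_j>0$ once $n_j$ exceeds a threshold. Neither $c_j$ nor the threshold depends on the chosen indices. We may therefore take $n_j$ increasing with $\beta_{n_j}\le c_j/j$.
\end{proof}

\section{Convergence in Wasserstein-2 Distance for Small Step Sizes}
We now show that on a bi-Lipschitz disc these currents become harmless when $nh\to0$. In this section $D=\Psi(\overline B(0,1))$ is fixed, $n\to\infty$, $\theta\to0$, and $\eps=n^{-1/2}$. Constants may depend on $\Psi$ and $g$.

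Let $X\sim\mu$ and $S_tz=z-th\nabla f_n(z)$. Define a probability measure and a vector measure by
\[
\bar\mu=\int_0^1\operatorname{Law}\big(SX+\sqrt{th}\,\xi\big)\,dt,\qquad
\bfm(E)=-\int_0^1\bbE\big[\nabla f_n(X)\one_E(S_tX)\big]\,dt .
\]
For $V\in C_c^\infty$, the drift step changes $\bbE V$ by $h\int\nabla V\cdot d\bfm$, and the noise step changes it by $\frac h2\bar\mu(\Delta V)$. Stationarity thus gives the exact identity
\begin{equation}\label{fp}
\tfrac12\Delta\bar\mu=\dv\bfm .
\end{equation}
Let $k$ be a smooth probability density supported in $B(0,3)$ and bounded below on $B(0,2)$. With $k_\eps=\eps^{-2}k(\cdot/\eps)$, set
\[
\rho=\bar\mu*k_\eps>0,\qquad \bj=\tfrac12\nabla\rho-\bfm*k_\eps .
\]
By \eqref{fp}, the smooth field $\bj$ is divergence free.

\begin{lem}\label{decay}
There is $A>0$ such that, for each $M\ge4A+2$ and all large $n$, the following holds. For $z\in D$, the function
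\[
F_z(w)=\exp\Big(M\sqrt{1+\dd(w)^2/\eps^2}-A\sqrt{1+|w-z|^2/\eps^2}\Big)
\]
satisfies $\mu(F_z)\le C_M\,\mu(B(z,\eps))$. Moreover, for all $w\in\bbR^2$,
\begin{equation}\label{decayeq}
\rho(w)+\eps|\bj(w)|\le C_M\,\rho(z)\exp\big((A|w-z|-M\dd(w))/\eps\big).
\end{equation}
\end{lem}
\begin{proof}
Measure lengths in units of $\eps$, so that the noise has variance $\theta$. Any $z,w\in D$ are joined in $D$ by a path of length at most $C|z-w|$. Apply Lemma \ref{doubling} along this path, with balls of unit radius and $K=5$. This gives
\begin{equation}\label{chain}
\mu(B(w,1))\le Ce^{A_0|w-z|}\mu(B(z,1)).
\end{equation}
For fixed $R$, a bounded number of further applications extends \eqref{chain} to $\dd(w)\le R$. The constant $C$ then depends on $R$, but $A_0$ does not. Put $A=A_0+1$ and $F=F_z$. Summing over a cover by unit balls gives
\[
\mu(F\one_{\{\dd\le R\}})\le C_{R,M}\,\mu(B(z,1)).
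\]

For $t\in[0,1]$ and large $n$ we have
\[
\dd(S_tw)\le(1-t\theta/2)\dd(w)+t\theta,\qquad |S_tw-w|\le t\theta(2\dd(w)+1).
\]
Since $M\ge4A+2$, convexity of $x\mapsto\sqrt{1+x^2}$ gives $F(S_tw)\le e^{t\theta(C_M-\dd(w))}F(w)$. Also, $\log F$ is the minimum over $w'\in D$ of the functions
\[
M\sqrt{1+|w-w'|^2}-A\sqrt{1+|w-z|^2},
\]
whose first and second derivatives are uniformly bounded. Hence $\bbE F(w+\sqrt{t\theta}\,\xi)\le e^{C_M\theta}F(w)$ for small $\theta$. Together these bounds give, for some $R=R(M)$,
\[
PF\le(1-\theta/2)F+C_M\theta F\one_{\{\dd\le R\}} .
\]
The last term is bounded, so iteration shows $\mu(F)<\infty$. Integrating against $\mu$ proves the first claim.

The same bounds give $\bar\mu(F)+|\bfm|(F)\le C_M\,\mu((1+\dd)F)$ in these units. By the first claim with $M+1$ in place of $M$, this is at most $C_M\,\mu(B(z,1))$. Finally, $\mu(B(z,1))\le2\bar\mu(B(z,2))\le C\rho(z)$ for small $\theta$, and $F$ varies by a bounded factor on balls of radius $3$. This proves \eqref{decayeq}.
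\end{proof}

By \eqref{decayeq}, the field $\bj$ decays exponentially at infinity. So there is a unique smooth $\tilde u$, vanishing at infinity, with $\bj=(\partial_y\tilde u,-\partial_x\tilde u)$. Put
\[
u=e^{2g}\rho,\qquad D'=\Psi\big(B(0,1-C_1\eps)\big),
\]
where $C_1$ is chosen so that $\dist(D',D^c)\ge5\eps$.

\begin{lem}\label{local}
There are positive numbers $\eta=\eta_n\to0$ such that
\[
|\tilde u|\le\eta u\ \text{ on }\partial D',\qquad |2e^{2g}\bj-\nabla u|\le\eta u\ \text{ in }D' .
\]
\end{lem}
\begin{proof}
It suffices to take any sequence of points $z_n$ in $\partial D'$, respectively $D'$, and prove that the corresponding ratio tends to zero along a subsequence.

Translate $z_n$ to $0$, measure lengths in units of $\eps$, and divide all measures by $\mu(B(z_n,\eps))$. Denote the rescaled objects by $\dd_n,\psi_n,\mu_n,\bar\mu_n,\bfm_n$. They still satisfy \eqref{fp}. By Lemma \ref{decay}, $\mu_n(B(0,R))\le Ce^{AR}$. Along a subsequence, $\mu_n$ converges vaguely to a nonzero Radon measure $\mu_\infty$, and $\dd_n$ converges locally uniformly to the distance $\dd_\infty$ from a closed set $D_\infty\ni0$.

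The drift moves $w$ by at most $\theta(2|w|+1)$, and the noise has variance $\theta\to0$. Hence $\bar\mu_n\to\mu_\infty$ and $\bfm_n+\nabla\psi_n\,\mu_n\to0$ vaguely. Along a further subsequence, $\bfm_n\to\beta\mu_\infty$ with $|\beta|\le\dd_\infty$, and
\[
\tfrac12\Delta\mu_\infty=\dv(\beta\mu_\infty).
\]
A Radon measure solving this equation with a locally bounded Borel field $\beta$ has a density $p\in W^{1,q}_{\rm loc}$ for all $q<\infty$ \cite{BKR}. So $\mu_\infty$-almost every $w$ has a unique nearest point in $D_\infty$. At such a point, $w_n\to w$ implies $\nabla\psi_n(w_n)\to\nabla\psi_\infty(w)$, where $\psi_\infty=\frac12\dd_\infty^2$. The extended continuous mapping theorem then identifies $\beta=-\nabla\psi_\infty$.

The function $G=1+pe^{2\psi_\infty}$ solves $\dv(e^{-2\psi_\infty}\nabla G)=0$ weakly. Testing with $\chi^2/G$, for a compactly supported Lipschitz $\chi$, gives
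\[
\int\chi^2|\nabla\log G|^2e^{-2\psi_\infty}\le4\int|\nabla\chi|^2 .
\]
In the plane, logarithmic cutoffs make the right side arbitrarily small while $\chi=1$ on any given ball. Thus $p=ce^{-2\psi_\infty}$ with $c>0$, and $\frac12\nabla p-\beta p=0$. In the original units, this says that
\begin{equation}\label{nocurrent}
\eps\,\bj(z_n+\eps w)/\rho(z_n)\longrightarrow0\qquad\text{locally uniformly in }w .
\end{equation}

Suppose $z_n\in\partial D'$. Let $e$ be the unit vector in the direction of $\Psi^{-1}(z_n)$, and consider the curve $\Gamma(t)=\Psi(\Psi^{-1}(z_n)+\eps te)$ for $t\ge0$. It has speed at most $C\eps$, and $\dd(\Gamma(t))\ge\eps(ct-C)$. Therefore
\[
\frac{|\tilde u(z_n)|}{\rho(z_n)}\le C\int_0^\infty\frac{\eps|\bj(\Gamma(t))|}{\rho(z_n)}\,dt .
\]
The integrand tends to zero by \eqref{nocurrent}. By \eqref{decayeq} with large $M$, it is at most $Ce^{-t}$. Dominated convergence proves the first estimate.

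Suppose $z_n\in D'$. If $S_tw\in B(z_n,3\eps)$, then $w\in B(z_n,4\eps)\subset D$, where $\nabla f_n(w)=\nabla g(z_n)+O(\eps)$. Hence
\[
-\bfm*k_\eps(z_n)=\big(\nabla g(z_n)+O(\eps)\big)\int_0^1\bbE\,k_\eps(z_n-S_tX)\,dt .
\]
After rescaling, the integral and $\rho(z_n)$ have the same positive limit $\mu_\infty*k(0)$. Thus $\bj=\frac12\nabla\rho+\rho\nabla g+o(\rho)$ at $z_n$, which is the second estimate.
\end{proof}

Lemma \ref{local} says that $u+i\tilde u$ is quasiregular up to a small error and is almost real on the boundary. This forces it to be almost constant, and we arrive at the main result.

\begin{thm}\label{main}
Fix $\sigma>0$, a potential $g$ satisfying \textup{(A1)}, and step sizes $0<h_n\le1/n$. The following are equivalent:
\begin{enumerate}
\item[(a)] $W_2(\pi^{(n,h_n)},\pi)\to0$ on every bi-Lipschitz disc $D\subset\bbR^2$;
\item[(b)] $nh_n\to0$.
\end{enumerate}
\end{thm}
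\begin{proof}
If (b) fails, then $nh_n\ge\theta_0>0$ along a subsequence, and Theorem \ref{collapse} shows that (a) fails.

Assume (b) and fix $D$. We have $|\nabla\tilde u|=|\bj|$ and $\det(\nabla u,\nabla\tilde u)=\nabla u\cdot\bj$. Squaring the second estimate of Lemma \ref{local} therefore gives
\[
c\big(|\nabla u|^2+|\nabla\tilde u|^2\big)\le\det(\nabla u,\nabla\tilde u)+C\eta^2u^2\qquad\text{in }D'.
\]
Write $u+i\tilde u=e^{U+i\Theta}$ with $|\Theta|<\pi/2$. Dividing by $u^2+\tilde u^2$, we obtain
\begin{equation}\label{qr}
c\big(|\nabla U|^2+|\nabla\Theta|^2\big)\le\det(\nabla U,\nabla\Theta)+C\eta^2 .
\end{equation}

Since $|\Theta|\le\eta$ on $\partial D'$, the function $\Theta_0=(|\Theta|-2\eta)_+\sgn\Theta$, restricted to $D'$, has compact support there. So $\int_{D'}\det(\nabla U,\nabla\Theta_0)=0$. Integrating \eqref{qr} over $\{|\Theta|>2\eta\}$ gives $\int_{D'}|\nabla\Theta_0|^2\le C\eta^2$. Let $\dd'=\dist(\cdot,\partial D')$. Hardy's inequality on a disc, transported by $\Psi$, yields
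\begin{equation}\label{hardy}
\int_{D'}(\Theta_0/\dd')^2\le C\eta^2 .
\end{equation}

For $z\in D'$, let $B_z=B(z,\dd'(z)/2)$. Take a cutoff $\chi$ equal to $1$ on $B_z$ and supported in $\frac32B_z$, with $|\nabla\chi|\le C/\dd'(z)$. Multiply \eqref{qr} by $\chi^2$ and integrate the determinant by parts:
\[
c\int\chi^2|\nabla U|^2\le2\int\chi|\nabla U|\,|\Theta|\,|\nabla\chi|+C\eta^2 .
\]
By \eqref{hardy}, $\int\Theta^2|\nabla\chi|^2\le C\eta^2$. Hence
\begin{equation}\label{whitney}
\int_{B_z}|\nabla U|^2\le C\eta^2\qquad\text{for all }z\in D'.
\end{equation}

Let $U_z$ be the mean of $U$ on $B_z$, and put $U_*=U_{\Psi(0)}$. Along the image of a radius, $B_z$ is joined to $B_{\Psi(0)}$ by at most $C\log(C/\dd'(z))$ such balls, with consecutive balls overlapping in a fixed fraction of each. Poincar\'e's inequality and \eqref{whitney} give
\[
|U_z-U_*|\le C\eta\log(C/\dd'(z)).
\]
By Trudinger's inequality and \eqref{whitney}, the mean of $e^{2|U-U_z|}$ on $B_z$ is bounded. Summing over a Whitney cover, we get for large $n$
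\begin{equation}\label{Ltwo}
\int_{D'}e^{2(U-U_*)}\le C\int_{D'}(\dd')^{-C\eta}\le C .
\end{equation}
These estimates also show that $U-U_*$ and $\Theta$ tend to zero in $L^2_{\rm loc}(\operatorname{int}D)$. Since $u=e^U\cos\Theta$, it follows from \eqref{Ltwo} that $e^{-U_*}u\one_{D'}\to\one_D$ in $L^1$.

It remains to bound the mass outside $D'$. The strip $\Sigma=\{z\in D':\dd'(z)<\eps\}$ has area at most $C\eps$. For $w\notin D'$, the points $z\in\Sigma$ with $|w-z|\le\dd(w)+C\eps$ fill an area of at least $c\eps^2$. For each of them, \eqref{decayeq} gives $\rho(w)\le C\rho(z)e^{-|w-z|/\eps}$. Averaging over $z$, integrating over $w$, and applying Cauchy--Schwarz with \eqref{Ltwo}, we find
\[
\int_{\bbR^2\setminus D'}\rho\le C\int_\Sigma\rho\le Ce^{U_*}\sqrt\eps .
\]
Thus $e^{-U_*}\rho\to e^{-2g}\one_D$ in $L^1(\bbR^2)$. As $\rho$ has mass one, it converges in $L^1$ to the density of $\pi$. Finally, $\rho$ is the density of $X$ plus a term that tends to zero in probability. So $\mu\to\pi$ weakly, and hence in $W_2$ by Lemma \ref{moments}.
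\end{proof}

\section{Truncated Gaussian Distribution and Further Work}
Consider the truncated Gaussian target used in \cite{MB}, with $\sigma=1$ and $g(z)=\frac\alpha4|z|^2$, so that $m=L=\alpha/2$. Replace their ellipse by the domain of Theorem \ref{collapse} with $\theta_0=\frac12$. The largest step size in their convex theory is $h=1/(n+\alpha)$, and with this choice $\pi^{(n,h)}\to\delta_0$. With $h=1/(n\log\log n)$, Theorem \ref{main} gives $\pi^{(n,h)}\to\pi$ on the same domain. The failure persists in every higher dimension, because on $D\times[0,1]^k$ the first two coordinates of the Gaussian chain form the planar chain.

Several questions remain. Our convergence proof uses compactness and gives no rate, so it would be useful to bound the error in terms of $n$, $nh$ and the bi-Lipschitz constant. It also uses recurrence and a stream function, both of which are planar tools. The collapsing domain is not a Lipschitz graph at the origin, and we do not claim that $nh\to0$ is necessary within the smaller class of Lipschitz graph domains. Finally, Corollary \ref{rect} shows that rectifiable domains require a stronger condition on $h$, which we have not identified.

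\end{document}
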